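# How Many Bundles Does a VCG Auction Need?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bundling, combinatorial auctions, VCG, revenue maximization, simple mechanisms

## Abstract

A seller who knows the bidders' valuations can raise the revenue of the Vickrey-Clarke-Groves (VCG) mechanism by partitioning the items into bundles before the auction. We ask how many bundles this takes. With $n$ bidders, $n$ bundles suffice for optimal welfare, and for additive bidders $n(n-1)$ are known to suffice for optimal revenue. We show that for general monotone valuations, the number needed for optimal revenue is exactly $(n-1)^n$ in the worst case. We then determine the cost of every smaller budget, up to constant factors. For all $n,k\ge2$, the worst-case ratio between the revenue of the best bundling and that of the best bundling with at most $k$ bundles is

$$\Theta\left(\frac nk+\log\left(2+\frac{n\log n}{\log k}\right)\right).$$

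The upper bound holds for all monotone valuations. The lower bound holds already for fractionally subadditive (XOS) valuations on $O(k+n^2)$ items. The ratio therefore stays at $\Theta(\log n)$ while $k$ grows from $n/\log n$ to $\exp(n^{0.99})$, and guaranteeing any fixed fraction of the optimal bundling revenue takes $n^{\Theta(n)}$ bundles.

## 1 Introduction

The VCG mechanism maximizes welfare, but its revenue can be poor. Bundling is one of the few remedies that leave the rules of the auction untouched. Kroer and Sandholm [9] formulated the resulting design problem for combinatorial bidders. The seller has a point prior on the valuations, chooses a partition of the items, and runs VCG on the parts. They proved that the best partition is NP-hard to find and developed branch-and-bound algorithms for finding it.

That formulation places no limit on the number of bundles. There are at least three reasons to want one.

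1. Bidders have to evaluate sets of bundles, and this becomes harder as the bundles multiply.
2. In markets such as display advertising, items vastly outnumber bidders, and the inventory has to be aggregated before winners can be determined [14].
3. The branching factor of the algorithms in [9] is governed by the number of bundles opened so far, so a limit would shrink the search tree.

In this paper, we determine what such a limit costs. For welfare, a limit of $n$ costs nothing, because the sets in an efficient allocation can serve as the bundles. One might expect something similar for revenue, since bundling is meant to concentrate competition on a few lots. However, each VCG payment is set by the allocation that would occur in the payer's absence. These $n$ counterfactual allocations may cut the items along different lines, and merging across a cut can destroy a payment.

We first show that $(n-1)^n$ bundles always suffice for optimal revenue, and that some markets with monotone valuations need all of them (Theorem 3.1). Our main result is the worst-case factor lost with $k$ bundles (Theorems 4.1 and 5.1). It has the same order for XOS valuations as for arbitrary monotone ones, and it behaves as follows.

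| Number of bundles | Worst-case factor lost |
|---|---|
| $2\le k\le n/\log n$ | $\Theta(n/k)$ |
| $n/\log n\le k\le\exp(n^{1-\varepsilon})$, for fixed $\varepsilon>0$ | $\Theta(\log n)$ |
| $k=2^n$ | $\Theta(\log\log n)$ |
| $k=n^{n/x}$, for $2\le x\le n$ | $\Theta(\log x)$ |
| $k\ge(n-1)^n$ | $1$ |

The lower bound does not need many more items than bundles once $k\ge n^2$. For example, there are XOS markets with $O(n^2)$ items in which selling the items separately earns $\Omega(\log n)$ times as much as any bundling with $n^2$ bundles.

The difficulty in the lower bound is that the seller can create complementarities of her own by attaching unrelated items to one another. We must rule out every coarse bundling, however little it resembles the optimal one. We do so by comparing an arbitrary coarse bundling with a matching market whose prices are low.

### 1.1 Prior research on the size of bundlings

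#### 1.1.1 Posted prices and equilibrium prices

Hart and Nisan [7] study the revenue lost by limiting the size of a menu, and Rubinstein [12] studies the pricing of a partition for one additive buyer. In both cases the difficulty comes from uncertainty about values, which is absent here.

With known valuations, Feldman et al. [5] and Dobzinski et al. [1] obtain logarithmic guarantees for equilibria in which the seller chooses both bundles and prices. We use two devices that are standard in that literature: splitting an allocation into logarithmically many scales, and examples with values $1,1/2,1/3,\dots$. Our seller cannot set prices.

#### 1.1.2 Bundling in auctions

Palfrey [11] compares separate sales with the grand bundle. Holzman et al. [8] study the welfare that VCG loses when bids are restricted to a fixed partition.

The closest work concerns additive bidders, for whom VCG is a second-price auction on each bundle. Ghosh et al. [6] obtain half of the optimal revenue by merging winners' sets in pairs, which uses at most $n$ bundles. Our Lemma 3.3 adapts their pairing idea to general valuations. Emek et al. [3] study signaling schemes, which are fractional bundlings. They show that with known valuations $n(n-1)$ signals suffice for optimal revenue and $\Omega(n^2)$ can be necessary. Their upper bound merges signals with the same two highest bidders, so it also applies to partitions. Theorem 3.1 is its counterpart for combinatorial bidders. Dughmi et al. [2] limit the number of signals and give a constant-factor approximation to the best revenue under that limit.

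We know of no earlier bounds on the revenue that a limit on the number of bundles costs VCG with general or XOS valuations.

## 2 Notation and problem formulation

A *market* has a set $N$ of $n\ge2$ bidders and a finite set $M$ of items. Bidder $i$ has a monotone valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. The seller knows the valuations. A valuation is *XOS* if it is a maximum of nonnegative additive functions.

A *bundling* $\phi$ is a partition of $M$ into bundles. An allocation *respects* $\phi$ if each bidder receives a union of bundles. Let $W_\phi$ be the largest welfare of such an allocation, and let $W_\phi^{-i}$ be the largest welfare without bidder $i$. By monotonicity, these optima can be attained with all items allocated.

VCG selects an optimal allocation $\beta$ that respects $\phi$ and charges bidder $i$

$$p_i=W_\phi^{-i}-\sum_{j\ne i}v_j(\beta_j).$$

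We have $0\le p_i\le v_i(\beta_i)$, and the utility of bidder $i$ is $u_i=W_\phi-W_\phi^{-i}\ge0$. The revenue is

$$r_\phi=W_\phi-\sum_i u_i=\sum_iW_\phi^{-i}-(n-1)W_\phi. \tag{1}$$

It does not depend on the choice of $\beta$. Dropping all but one utility from (1) gives

$$r_\phi\le W_\phi^{-i}\qquad\text{for every }i. \tag{2}$$

**Definition 1** (loss). *Let $r^*$ be the largest revenue of any bundling, and let $r^{(k)}$ be the largest revenue of a bundling with at most $k$ bundles. The loss $\rho(n,k)$ is the supremum of $r^*/r^{(k)}$ over all markets with $n$ bidders and $r^*>0$.*

The revenue $r^{(1)}$ is the second-highest value for $M$, so by (2) it is positive whenever $r^*$ is. Bidders with zero valuations change no revenue, so we may pad a market with them. For $k\ge2$ we write

$$x=\frac{n\ln n}{\ln k}.$$

## 3 Basic properties of coarse bundlings

In this section we settle the number of bundles needed for exact optimality. We then give two ways of recovering part of the revenue with fewer bundles.

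### 3.1 Number of bundles in an optimal bundling

**Theorem 3.1.** *Every market with $n$ bidders has an optimal bundling with at most $(n-1)^n$ bundles. For every $n\ge2$ there is a market whose only optimal bundling has $(n-1)^n$ bundles.*

*Proof.* Let $\phi$ be optimal. For each $i$, let $\gamma^i$ attain $W_\phi^{-i}$ and allocate all items among the other $n-1$ bidders. Define $\psi$ by putting two items together if they have the same owner in every $\gamma^i$. Then $\psi$ has at most $(n-1)^n$ bundles, each a union of bundles of $\phi$. Hence $W_\psi\le W_\phi$. Each $\gamma^i$ respects $\psi$, so $W_\psi^{-i}=W_\phi^{-i}$. By (1), $r_\psi\ge r_\phi$.

For the second claim, let the items be the $(n-1)^n$ maps $y:N\to N$ without fixed points. For $i\ne j$, let $S_{j,i}=\{y:y(j)=i\}$. Bidder $i$ has value 1 for any set that contains some $S_{j,i}$, and value 0 otherwise.

The sets $S_{j,i}$ and $S_{j',i'}$ intersect whenever $j\ne j'$. So in any allocation, the satisfied bidders use a common first index $j$, and bidder $j$ is not among them. Thus $W_\phi\le n-1$ for every $\phi$. If all items are sold separately, then $W_\phi^{-j}=n-1$ for every $j$, and the revenue is $n-1$.

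Conversely, suppose $r_\phi=n-1$. By (2), for each $j$ some allocation respecting $\phi$ satisfies all bidders other than $j$. Their common first index must be $j$. The sets $S_{j,i}$ with $i\ne j$ partition $M$, so each is a union of bundles. Since this holds for every $j$, no two items share a bundle. □

Each bidder in this example has only $n-1$ XOR bids. Thus a search algorithm may safely refuse to open more than $(n-1)^n$ bundles, and no smaller cap depending only on $n$ is safe.

### 3.2 Preserving selected payments

**Lemma 3.2.** *Let $p_1,\dots,p_n$ be the VCG payments under some bundling, and let $J$ be a set of $d$ bidders. Some bundling with at most $n^{d+1}$ bundles has revenue at least $\sum_{j\in J}p_j$.*

*Proof.* Take the VCG allocation $\beta$ and the allocations $\gamma^j$ for $j\in J$, each allocating all items. Put two items together if they have the same owner in each of these $d+1$ allocations. This coarsens the original bundling and keeps these allocations feasible, so they remain optimal. The payments of the bidders in $J$ are unchanged, and the others are nonnegative. □

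### 3.3 Creating competition by pairing

**Lemma 3.3.** *Suppose that bidders $1,\dots,\ell$ and disjoint sets $S_1,\dots,S_\ell$ satisfy $v_i(S_i)\ge w_i$, where $w_1\ge\dots\ge w_\ell>0$. Put $w_i=0$ for $i>\ell$. Then for every integer $h\ge1$,*

$$w_{h+1}+\dots+w_{2h}\le2r^{(h)}.$$

*Proof.* We may assume $\ell>h$. Divide the first $\min(2h,\ell)$ bidders into $h$ groups of size one or two. Form one bundle from the sets of each group, and add the remaining items to any bundle. Let $\beta$ be a VCG allocation that allocates all bundles.

The *shortfall* of a grouped bidder $i$ is $\max\{0,w_i-v_i(\beta_i)\}$. At most $h$ bidders receive anything, so the shortfalls total at least $w_{h+1}+\dots+w_{2h}$. Let each bundle be represented by a member of its group with the largest shortfall. The representatives account for at least half of the total.

A representative with positive shortfall does not hold the bundle that he represents. Remove a winner $j$, and hand each of $j$'s bundles to its representative if that representative has positive shortfall. The recipients are distinct, differ from $j$, and each gain at least their shortfall. So $p_j$ is at least the sum of these shortfalls. Summing over the winners proves the lemma. □

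## 4 Upper bound on the loss

We preserve as many of the largest payments as the budget allows, and bound the remaining ones by pairing.

**Theorem 4.1.** *For monotone valuations and all $n,k\ge2$, we have $\rho(n,k)=O(n/k+\log(2+x))$.*

*Proof.* First suppose $k\ge n^2$. Let $d=\lfloor\ln k/\ln n\rfloor-1$. Then $d\ge1$, $n^{d+1}\le k$, and $d\ge\ln k/(3\ln n)$, so $n/d\le3x$. Let $p_1\ge\dots\ge p_n$ be the payments under an optimal bundling. If $d\ge n$, Lemma 3.2 gives $r^{(k)}=r^*$.

Otherwise Lemma 3.2 gives $p_1+\dots+p_d\le r^{(k)}$. Each winner values his set at least at his payment, so Lemma 3.3 applies with $w_i=p_i$. Use it for the values $h=d,2d,4d,\dots$ below $n$. There are at most $1+\log_2(n/d)$ of them, and all are at most $k$. Hence

$$r^*\le\bigl(3+2\log_2(3x)\bigr)r^{(k)}.$$

Now suppose $k<n^2$, so that $x>n/2$. Remove a bidder with the highest value for $M$, and take an optimal unbundled allocation among the others. Let its values be $w_1\ge w_2\ge\cdots$, padded with zeros. By (2), $r^*\le\sum_iw_i$. Also $w_1\le r^{(1)}$.

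Let $h$ be the largest power of two that is at most $k$. Applying Lemma 3.3 to $1,2,4,\dots,h$ gives

$$w_2+\dots+w_{2h}\le2(1+\log_2k)\,r^{(k)}.$$

For $i>2h$, the same lemma gives $w_i\le2r^{(h)}/h\le4r^{(k)}/k$. Therefore

$$r^*\le\left(3+4\log_2n+\frac{4n}k\right)r^{(k)}.$$

Since $n<2x$, the claim follows. □

## 5 Lower bound on the loss

We now show that Theorem 4.1 is tight for every number of bundles.

**Theorem 5.1.** *There is an absolute constant $C>0$ such that, for all $n,k\ge2$, some market with $n$ XOS bidders and at most $24k+2n^2$ items satisfies*

$$\frac{r^*}{r^{(k)}}\ge C\left(\frac nk+\ln(2+x)\right).$$

Most of the work concerns the logarithmic term. Until the end of Section 5.4, we assume that $x$ exceeds a sufficiently large absolute constant. All $o(\cdot)$ terms refer to $x\to\infty$, uniformly in $n$ and $k$. Since $x\le2n\ln n$, the number $n$ is large as well. Set

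$$L=\lfloor x^{1/5}\rfloor,\qquad s=\left\lfloor\frac n{2L}\right\rfloor,\qquad q=\lceil n^{1/4}\rceil,\qquad d=\left\lceil\frac{24\ln k}{\ln q}\right\rceil,\qquad T=24k+n^2.$$

Then $2\le L\le n^{1/4}$, $s\ge n/(3L)\ge n^{3/4}/3$, and $d\le96n/x+1$. In particular, $qL\le2\sqrt n$ and $dL^2\le288sL^3/x+L^2$. Consequently,

$$qL=o(s)\qquad\text{and}\qquad dL^2=o(s). \tag{3}$$

### 5.1 Partitions that few bundles cannot approximate

Let $Z$ be a set of $T$ items, which we call *tags*. We need $s$ partitions of $Z$, written $Z_{c,0},Z_{c,1},\dots,Z_{c,q}$ for $c=1,\dots,s$. We choose them to be nearly independent, as in the partition systems of Feige [4].

**Definition 2** (resolve). *A bundling resolves the index $c$ if its bundles can be distributed among recipients $1,\dots,q$ so that each recipient $t$ gets more than three quarters of $Z_{c,t}$.*

**Lemma 5.2.** *The partitions can be chosen so that the following hold.*

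*(a) $0.45\,T/q\le|Z_{c,t}|\le0.55\,T/q$ for all $c$ and all $t\ge1$. In particular, $|Z_{c,0}|\ge0.45\,T$.*

*(b) $|Z_{c,0}\cap Z_{c',t}|\ge0.225\,T/q$ for all $c\ne c'$ and all $t\ge1$.*

*(c) Every bundling with at most $k$ bundles resolves fewer than $d$ indices.*

*Proof.* Independently for each index $c$ and tag $y$, put $y$ in $Z_{c,0}$ with probability $1/2$, and in each other part with probability $1/(2q)$.

The sizes in (a) and (b) are binomial with means $T/(2q)$ and $T/(4q)$, both at least $n$. By the Chernoff bound, each deviates from its mean by more than ten percent with probability at most $2e^{-n/300}$. There are at most $n^3$ such sizes, so (a) and (b) hold with probability $1-o(1)$.

Suppose (a) holds and (c) fails. Then there are a map $\pi:Z\to\{1,\dots,k\}$, a set $D$ of $d$ indices, and maps $\sigma_c:\{1,\dots,k\}\to\{1,\dots,q\}$ for $c\in D$, such that

$$y\in Z_{c,\sigma_c(\pi(y))}$$

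for at least $0.75\cdot0.45\,dT\ge dT/3$ pairs $(c,y)\in D\times Z$. For fixed $\pi$, $D$ and $(\sigma_c)$, these $dT$ events are independent and each has probability $1/(2q)$. Since $q\ge16$, the probability that at least a third of them occur is at most

$$2^{dT}(2q)^{-dT/3}=(4/q)^{dT/3}\le q^{-dT/6}.$$

The numbers of choices for $\pi$, $D$ and $(\sigma_c)$ are at most $k^T$, $s^d$ and $q^{kd}$. By the definitions of $d$ and $T$, each is at most $q^{dT/24}$. A union bound gives probability at most $q^{-dT/24}=o(1)$. □

### 5.2 The market

The items are the tags, one *token* $\tau$, and $s$ *segments* of goods. Each segment consists of $L$ rows of $L$ goods. Let $A_{c,j}$ be the set of goods in segment $c$ outside row $j$. We write $[P]$ for the indicator of a condition $P$. There are three kinds of bidders.

1. There is a *buyer* $(c,j)$ for each segment $c$ and row $j$. He has value $1/j$ for any set that meets $A_{c,j}$, and value 0 otherwise.

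2. There are $q$ *guards*. Guard $t$ has the valuation
$$v_t(S)=\max\left\{3[S\ne\emptyset],\ 4[\tau\in S],\ \max_c\frac{4|S\cap Z_{c,t}|}{|Z_{c,t}|}\right\}.$$

3. There is one *rival*. Let $V=L(L-1)+1+12q$. His value for $S$ is the maximum of $V[S\ne\emptyset]$ and the additive functions
$$f_{c,j}(S)=|S\cap A_{c,j}|+\left(1+\frac1j\right)[\tau\in S]+\frac{12q\,|S\cap Z_{c,0}|}{|Z_{c,0}|}.$$

All valuations are XOS, since the indicator of meeting a set is a maximum of single-item indicators. There are $sL+q+1\le n$ bidders and $sL^2+1+T\le24k+2n^2$ items. By (3), $V=o(s)$.

We record two facts. First, $f_{c,j}(M)=V+1/j$. So if $f_{c,j}(S)>V$, then $S$ omits items of total weight less than 1, and therefore

$$S\supseteq A_{c,j}\cup\{\tau\}\qquad\text{and}\qquad|Z_{c,0}\setminus S|<\frac T{12q}. \tag{4}$$

Second, by Lemma 5.2(a), a tag has weight at most $30q/T$ in each $f_{c,j}$ and in each function $4|S\cap Z_{c,t}|/|Z_{c,t}|$.

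The rival can take the place of any one buyer, and this sets that buyer's payment. To do so he needs the token. The guards part with the token for free only if the tags are divided among them according to the partition for that buyer's segment.

### 5.3 Separate sales have high revenue

Let $H_L=1+1/2+\dots+1/L$.

**Proposition 5.3.** *Selling all items separately yields revenue at least $sH_L$.*

*Proof.* No allocation has welfare above $U=sH_L+4q+V$. Indeed, suppose the rival's value exceeds $V$ and is attained by $f_{c,j}$. The excess is at most $1/j$, and by (4) buyer $(c,j)$ has value zero.

Welfare $U$ is attained with every buyer served. Give buyer $(c,j)$ a good from row $j+1$ of his segment, with rows numbered cyclically. Give $Z_{1,t}$ to guard $t$, and give the token to the rival.

Welfare $U$ is also attained without buyer $(c,j)$. Give $A_{c,j}\cup\{\tau\}\cup Z_{c,0}$ to the rival and $Z_{c,t}$ to guard $t$. Serve the other buyers of segment $c$ from row $j$, and serve the other segments as before.

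Thus every buyer has utility zero and pays his full value. □

### 5.4 Coarse bundlings have low revenue

**Proposition 5.4.** *Every bundling $\phi$ with at most $k$ bundles has $r_\phi\le4s$.*

Fix such a bundling. Call a bundle *ordinary* if it does not contain the token, contains no good from a segment whose index is resolved, and contains at most $T/(30qL)$ tags. By Lemma 5.2(c) and (3), the number $K$ of other bundles satisfies

$$K\le1+dL^2+30qL=o(s). \tag{5}$$

We compare the auction with a *matching market*, in which each bidder can receive one ordinary bundle. Buyer $(c,j)$ has weight $1/j$ and is adjacent to the ordinary bundles that meet $A_{c,j}$. Each guard has weight 3, the rival has weight $V$, and they are adjacent to all ordinary bundles. A bidder's value in this market is his weight for an adjacent bundle and zero for any other.

Let $E$ be the set of all buyers and guards together with the rival. For $X\subseteq E$, let $F(X)$ be the largest total weight of a subset of $X$ that can be matched. The VCG utility of $e$ in the matching market is

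$$\hat u_e=F(E)-F(E\setminus\{e\}).$$

We use two classical facts. The function $F$ is the weighted rank function of a transversal matroid, so it is submodular [13]. Also, VCG payments in a matching market are competitive prices [10]: if each object is priced at its winner's payment, or at zero when unsold, then every bidder's utility is at least his value for any object minus its price.

The proof of Proposition 5.4 rests on two lemmas. The first says that buyers keep nearly as much utility in the auction as in the matching market.

**Lemma 5.5.** *Under $\phi$, every buyer $e$ has utility $u_e\ge\hat u_e-1/L$.*

*Proof.* Let $\gamma$ be an allocation attaining $W_\phi^{-e}$. We first show that $\gamma$ can be chosen with the following property.

> (∗) If a guard or the rival holds an ordinary bundle $b$ and at least one other bundle, then losing $b$ lowers his value by at most $1/L$.

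Guards always satisfy (∗). The remaining set is nonempty, $b$ does not contain the token, and the tags in $b$ have total weight at most $1/L$. The rival satisfies (∗) if his value is $V$ or if he holds no ordinary bundle. So suppose that he holds an ordinary bundle and that his value exceeds $V$ and is attained by $f_{c,j}$. By (4), he holds the token. There are two cases.

In the first case, some guard has value at most 3. Move the token's bundle from the rival to that guard. The guard gains at least 1. The rival keeps an ordinary bundle, so his value drops to $V$, a loss of at most 1. The new allocation is also optimal, and it satisfies (∗).

In the second case, every guard has value above 3. No guard holds the token, so each guard $t$ holds more than three quarters of $Z_{c_t,t}$ for some index $c_t$. If $c_t\ne c$, then by Lemma 5.2(a) and (b) he holds more than

$$\left(0.225-\frac{0.55}4\right)\frac Tq=0.0875\,\frac Tq>\frac T{12q}$$

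tags of $Z_{c,0}$. This contradicts (4). Hence $c_t=c$ for all $t$, and $\phi$ resolves $c$. An ordinary bundle therefore contributes to $f_{c,j}$ only through its tags, which have total weight at most $1/L$. Again (∗) holds.

We now insert $e$ into $\gamma$. Let $X$ consist of the buyers who hold an adjacent ordinary bundle, together with each guard or rival whose entire holding is one ordinary bundle. Match each member of $X$ to such a bundle, and call the matching $\mu$. Each member of $X$ has value exactly his weight in $\gamma$, so their total value is $F(X)$.

Some matching $\mu'$ attaining $F(X\cup\{e\})$ uses at most one bundle that $\mu$ does not use. To see this, take any optimal matching and consider its symmetric difference with $\mu$. On every component that does not contain $e$, revert to $\mu$. This loses no weight, because $\mu$ covers $X$. What remains is at most one alternating path starting at $e$, and only its last vertex can be a new bundle.

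Modify $\gamma$ by giving each bundle used by $\mu'$ to its partner in $\mu'$. The bidders in $X\cup\{e\}$ now have total value at least $F(X\cup\{e\})$. At most one other bidder loses anything, and he loses one ordinary bundle. If he is a buyer, then the bundle is not adjacent to him, since he is outside $X$, and his value is unchanged. Otherwise he holds another bundle as well, and by (∗) he loses at most $1/L$. Therefore

$$W_\phi-W_\phi^{-e}\ge F(X\cup\{e\})-F(X)-\frac1L\ge\hat u_e-\frac1L,$$

where the last step uses submodularity. □

The second lemma says that buyers pay little in the matching market.

**Lemma 5.6.** *We have $F(E)-\sum_{\text{buyers }e}\hat u_e\le2s+3q+V$.*

*Proof.* Fix an optimal matching. The guards and the rival contribute at most $3q+V$ to its weight. It remains to show that the buyers of each segment pay at most 2 in total.

Suppose $z\ge1$ buyers of segment $c$ are matched. One of them has weight at most $1/z$, so his bundle $b$ has price at most $1/z$. The bundle $b$ contains a good of segment $c$, so it is adjacent to all but at most one buyer of that segment. A matched buyer adjacent to $b$ values it as much as his own bundle. Since the prices are competitive, he pays at most $1/z$. The possible exception pays at most 1, and unmatched buyers pay nothing. The total is at most $z\cdot(1/z)+1=2$. □

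We can now bound the revenue.

*Proof of Proposition 5.4.* Consider an optimal allocation under $\phi$. The buyers who hold adjacent ordinary bundles have total value at most $F(E)$. Every other buyer with positive value holds a bundle that is not ordinary, so those buyers contribute at most $K$. Hence

$$W_\phi\le F(E)+K+4q+V+1.$$

There are $sL$ buyers. By (1) and Lemmas 5.5 and 5.6,

$$r_\phi\le W_\phi-\sum_{\text{buyers }e}\left(\hat u_e-\frac1L\right)\le3s+K+7q+2V+1.$$

By (3) and (5), this is $(3+o(1))s$, which is at most $4s$. □

### 5.5 Completing the lower bound

*Proof of Theorem 5.1.* Take $n$ items and $n$ additive bidders, where bidder $i$ has value 1 for item $i$ and value 0 for the others. Bundling the items in pairs earns $\lfloor n/2\rfloor$. With $k$ bundles, even the welfare is at most $k$. This market has ratio at least $\max\{1,n/(3k)\}$, which proves the theorem when $x$ is below any fixed constant.

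For larger $x$, take the market of Section 5.2, padded to $n$ bidders. Propositions 5.3 and 5.4 give

$$\frac{r^*}{r^{(k)}}\ge\frac{H_L}4\ge\frac{\ln(L+1)}4\ge\frac{\ln x}{20}.$$

The larger of the two ratios is at least their average, which proves the claim. □

**Corollary 5.7.** *Fix $R\ge1$. The least $k$ that guarantees $r^{(k)}\ge r^*/R$ in every market with $n$ bidders is $n^{\Theta(n)}$ as $n\to\infty$. This holds both for monotone and for XOS valuations, with constants depending on $R$.*

*Proof.* Theorem 3.1 gives the upper bound. By Theorem 5.1, the guarantee forces $x\le e^{R/C}$, and $k=n^{n/x}$. □

### 5.6 Robustness of the lower bound

The proof of Proposition 5.3 uses ties between allocations, but the ties need not be exact. If every bidder's value for every set changes by at most $1/n^2$, then each welfare term in (1) changes by at most $1/n$. The revenue of every bundling changes by less than 2, which is negligible compared with $s$. We make no claim about errors of constant relative size.

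Proposition 5.4 also holds if the seller may withhold items, because its proof never uses that the bundles cover $M$. In Lemma 5.2(c), withheld tags can be assigned to any part.

## 6 Conclusion and future research

We determined how the revenue of VCG depends, in the worst case, on the number of bundles available to a seller who knows the valuations. For monotone valuations, exact optimality takes $(n-1)^n$ bundles. For both monotone and XOS valuations, about $n/\log n$ bundles secure an $\Omega(1/\log n)$ fraction of the optimum. Raising the budget to $\exp(n^{0.99})$ improves this guarantee by only a constant factor, and a constant fraction takes $n^{\Theta(n)}$ bundles.

Several questions remain. Additive bidders allow a constant fraction with $n$ bundles [6], while XOS bidders do not. We do not know on which side submodular or gross-substitutes valuations fall.

Second, the valuations in Section 5 have polynomially many XOS clauses in the numbers of bidders and items, but they are not given by short lists of XOR bids. Theorem 3.1 shows that short lists can force $(n-1)^n$ bundles for exact optimality. It is open whether they can force superpolynomially many for a constant fraction of the revenue.

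Finally, the tradeoff may change when the seller must hedge against substantial error in the point prior, since such error can make the counterfactual allocations unreliable.
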